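# Offline Learning of Approximately Core Stable Coalition Structures with Bounded Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

A hedonic game may have no partition that is even approximately core stable against coalitions drawn from a given distribution, so stable partitions cannot in general be learned from data. We show that a bounded amount of overlap removes this obstacle. Let each agent have $r$ time slots, let a coalition occupy any number of slots, and let utilities add up across slots. For **every** hedonic game and **every** distribution over coalitions, $r=O(\eta^{-2}\log\frac{2}{\eta\varepsilon})$ slots suffice for an outcome that a random coalition blocks, by a factor above $2+\eta$, with probability at most $\varepsilon$. This overlap does not depend on the number $n$ of agents, the coalition sizes or the preferences.

Such an outcome can be learned from $\tilde O(n/\varepsilon)$ independent records with exact utilities, with no coverage assumption. The sample size is optimal up to logarithmic factors when $r\le n/32$. Our learner solves a fixed-point problem, and a polynomial-time variant attains the weaker factor $O(\log\frac1\varepsilon)$. For additively separable preferences, both tolerate noisy bandit feedback, at the price of an additive error and polynomially more records.

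The tolerance $\varepsilon$ is essential. Without it, any constant factor requires overlap $\Omega(\log n)$, even for symmetric additively separable preferences. In the variant where each coalition can be used only once, we show that the necessary overlap is $(\log\frac1\varepsilon)^{\Theta(1)}$.

## 1 Introduction

A research institute must decide who will work with whom next year. Each researcher's week is divided into $r$ slots, and each slot goes to one team. Nobody can rank the exponentially many possible teams. All the institute has is an archive of past team proposals, rated by their members. It wants a timetable that the next proposal is unlikely to upset, in the sense that some member of the proposed team would gain little by leaving. How finely must the week be divided, and how large must the archive be?

For $r=1$ this is the problem of *PAC stabilizing* a hedonic game [11, 22], and it often has no solution. Take three agents on a cycle, each of whom likes working with her predecessor, greatly prefers her successor, and dislikes the team of three. Every partition is blocked by one of the three pairs. No amount of data brings the error below $1/3$.

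Cohen [9] recently brought *overlapping* coalitions into offline learning. That work studies Nash stability for additively separable preferences, under assumptions on what the dataset covers, and asks about other preferences and solution concepts. There, overlap is a feature that the learner has to handle. Here we ask whether overlap can itself make stable outcomes learnable.

With infinitely divisible time, a stable outcome always exists by Scarf's lemma [1, 21]. Rounding it to $r$ slots, however, incurs errors that grow with the number of agents or the size of the coalitions. We prove that such growth is unavoidable if no blocking coalition is tolerated. Our main result is that it disappears once a small blocking probability is tolerated, as any learner must do anyway.

**Contributions.** For every game, we construct a lottery over outcomes in which no agent ever exceeds $r$ slots. Any fixed coalition that its members find acceptable has, except with probability exponentially small in $r$, a member who spends nearly half of her slots in coalitions she likes at least as much (Theorem 1). Hence every hedonic game can be PAC stabilized up to a factor $2+\eta$ with overlap independent of $n$ (Theorem 2). The number of records used is nearly optimal (Theorem 3). For additively separable preferences, including asymmetric ones, the result extends to bandit feedback (Theorem 4).

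We then study how much overlap is necessary. If no blocking is tolerated, the answer for the symmetric preferences of [9] is $\Theta(\log n)$ for every fixed factor above $2$. The upper bound comes together with pure Nash stability for slightly adjusted workloads (Theorems 5 and 6). For coalitions that can be used only once, the exponential decay in Theorem 1 is optimal up to the power of $r$ in the exponent (Theorem 7). We do not know whether the factor $2$ is optimal, or whether our fixed point can be computed efficiently.

## 2 Related Works

PAC stability was introduced for transferable utility by Balcan, Procaccia and Zick [3], and for hedonic games by Sliwinski and Zick [22]. Positive results for hedonic games restrict the preferences [22], the interaction network [17], or both the preferences and the distribution [13, 14]. Jha and Zick [18] showed that the relevant dimension is at most $n$, so the real obstacle is the existence of an outcome that fits the sample. We reuse their dimension argument. Our multiplicative relaxation of the core follows Fanelli, Monaco and Moscardelli [12]. Cores with overlapping coalitions have mainly been studied with monetary transfers [7], which are unavailable here.

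The closest existence results concern near-feasible stable matchings. Following Nguyen and Vohra [20], Csáji [10] rounds Scarf's solution and obtains exact stability after changing capacities by at most $s-1$, where $s$ is the largest coalition size. Independent rounding instead changes capacities by $O(\sqrt{r\log n}+\log n)$. Both bounds say nothing when $r$ is fixed and the game grows. Jiang, Munagala and Wang [19] obtain a constant-factor core independent of the size of the instance, but under a single global budget rather than one capacity per agent. We know of no earlier guarantee for arbitrary hedonic games in which the error tends to zero with overlap independent of both $n$ and $s$.

Sampling a mixed equilibrium and using concentration is the standard way to purify large games [2]. The difficulty here is that overloads must be repaired for *every* agent, with no union bound available. Our analysis conditions on a first witness and applies Harris's inequality [16], a device familiar from the proof of Janson's inequality in [5]. Theorem 7 is inspired by the poset tournaments of [8] and by Fox's bipartite analogue of Dilworth's theorem [15].

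## 3 Preliminaries

A *game* has agents $[n]$ and a finite set $\mathcal E$ of *projects*. A project $e$ has a nonempty set of members $C_e\subseteq[n]$, and gives each $i\in C_e$ a utility $v_i(e)\in\mathbb R$ per slot. An idle slot is worth $0$. A project is *acceptable* if $v_i(e)\ge0$ for all its members.

A hedonic game is the case where $\mathcal E$ consists of all coalitions and $v_i(\{i\})=0$. In an *additively separable* game with $k$ labels, projects are pairs $(\ell,C)$ with $\ell\in[k]$, and
$$v_i(\ell,C)=\sum_{j\in C\setminus\{i\}}d^\ell_{i,j}.$$
It is *symmetric* if $d^\ell_{i,j}=d^\ell_{j,i}$. These are the preferences of [9]. Unlike [9], we let a label be used by any number of coalitions.

### 3.1 Core Stability with Overlapping Coalitions

An ***$r$-outcome*** is a multiset $F$ of projects in which every agent is a member of at most $r$ projects. All counts include multiplicity. Agent $i$ receives
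$$u_i(F)=\sum_{f\in F:\ i\in C_f}v_i(f).$$
A project $e$ ***$\alpha$-blocks*** $F$ if all its members would gain more than a factor $\alpha$ by devoting all their slots to it:
$$r\,v_i(e)>\alpha\,u_i(F)\qquad\text{for all }i\in C_e .$$
The *$\alpha$-core* consists of the $r$-outcomes that no project $\alpha$-blocks. For $r=\alpha=1$ this is the usual core.

Our main guarantee is ordinal. The ***depth*** of $e$ in a multiset $X$ of projects is
$$h_X(e)=\max_{i\in C_e}\big|\{f\in X:\ i\in C_f,\ v_i(f)\ge v_i(e)\}\big| .$$
An acceptable project $e$ is a ***$b$-threat*** to $F$ if $h_F(e)<b$.

**Observation 1.** *If $F$ consists of acceptable projects, every project that $(r/b)$-blocks $F$ is a $b$-threat.*

Indeed, all $u_i(F)$ are nonnegative, so a blocking project is acceptable. If $h_F(e)\ge b$, some member has $u_i(F)\ge b\,v_i(e)$.

In the ***single-use variant***, which is customary in hypergraph matching [10], $F$ must be a set, and projects in $F$ do not count as threats. Projects may be repeated unless we mention this variant.

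### 3.2 Offline Learning in Coalition Formation

The dataset consists of $M$ projects drawn independently from an unknown, arbitrary distribution $\rho$ on $\mathcal E$. Each record shows the project and one of two kinds of feedback.

1. **Exact feedback** gives $v_i(e)$ for every $i\in C_e$.
2. **Bandit feedback**, for additively separable games, gives each member's total realized utility. For member $i$ of $(\ell,C)$, this is a sum of independent variables in $[-1,1]$ with means $d^\ell_{i,j}$, drawn afresh for each record.

The learner outputs an $r$-outcome, and its error is the probability that a fresh project from $\rho$ blocks it. This differs from the goal of [9], which is stability against every unilateral deviation. Throughout, $\varepsilon,\delta\in(0,\frac12]$, and $c$ denotes a sufficiently large absolute constant.

## 4 Stability with Bounded Overlap

Algorithm 1 samples projects at rates that control the *expected maximum* in the definition of depth. Controlling each agent's expected load would not be enough, since a large project may nearly always contain an overloaded member.

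> **Algorithm 1: Sample and Prune**
>
> **Input:** a game and an integer $r$. Let $\Omega$ contain $r$ copies of each acceptable project (one copy in the single-use variant).
>
> 1. Find $x\in[0,1]^\Omega$ such that, if $X$ contains each $f\in\Omega$ independently with probability $x_f$, then
> $$x_f>0\ \Rightarrow\ \mathbb E\,h_X(f)\le r/2,\qquad\quad x_f<1\ \Rightarrow\ \mathbb E\,h_X(f)\ge r/2. \tag{1}$$
> 2. Draw $X$ and return $F=\{f\in X:\ h_X(f)\le r\}$.

**Theorem 1.** *For every game and every $r\ge 1$, a vector satisfying (1) exists, and Algorithm 1 always returns an $r$-outcome $F$ consisting of acceptable projects. For every integer $1\le b<r/2$ and every project $e$,*
$$\Pr[e\text{ is a }b\text{-threat to }F]\ \le\ \Delta(r,b):=(b+1)\exp\!\Big(-\frac{3(r-2b)^2}{16\,r}\Big).$$
*The same holds in the single-use variant.*

*Proof (Sketch).* Depth is concentrated, however many agents there are. So $X$ almost always contains $b$ projects that some member of $e$ likes at least as much as $e$. These projects are selected by looking at $X$, and they could be exactly the rare ones that get pruned. In Appendix A we take the first such set in a fixed order. Conditioned on this choice, the rest of $X$ is stochastically smaller than a fresh sample, so the selection adds at most $b$ to any depth. The room between $r/2$ and $r$ absorbs this. ∎

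**Corollary 1.** *Let $\eta\in(0,1]$ and $r\ge c\,\eta^{-2}\log\frac2{\eta\varepsilon}$. For every game and every distribution $\rho$, some $r$-outcome is $(2+\eta)$-blocked by $e\sim\rho$ with probability at most $\varepsilon$.*

*Proof.* Take $b=\lceil r/(2+\eta)\rceil$. Then $r-2b\ge\eta r/3-2\ge\eta r/4$, so $\Delta(r,b)\le r\,e^{-3\eta^2r/256}\le\varepsilon/8$. Average Theorem 1 over $e\sim\rho$ and apply Observation 1. ∎

If we settle for $b=1$, no fixed point is needed. The next statement iterates a folklore argument on independent sets in digraphs, and is proved in Appendix B.

**Proposition 1.** *Given a list of $M$ projects, we can find in time polynomial in $n$, $M$ and $r$ an $r$-outcome made of acceptable listed projects to which at most $2^{-r}M$ entries of the list are $1$-threats.*

## 5 Learning without Coverage Assumptions

Call a pair $(r,b)$ ***$\varepsilon$-good*** if one of the following holds:

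- (a) $1\le b<r/2$ and $\Delta(r,b)\le\varepsilon/8$;
- (b) $b=1$ and $r\ge\log_2(4/\varepsilon)$.

For such a pair and any list of at most $M$ projects, we can find an $r$-outcome made of acceptable listed projects to which at most $\varepsilon M/4$ entries are $b$-threats. In case (a), run Algorithm 1 on the listed projects. By Markov's inequality each draw succeeds with probability at least $1/2$, so we redraw until one does. In case (b), use Proposition 1. We call this *fitting* the list.

### 5.1 Exact Feedback

**Theorem 2.** *Let $(r,b)$ be $\varepsilon$-good, and let*
$$M\ \ge\ \frac c\varepsilon\Big(n\log\frac1\varepsilon+\log\frac2\delta\Big).\tag{2}$$
*For every game and every $\rho$, under exact feedback, the outcome obtained by fitting the dataset satisfies the following with probability at least $1-\delta$. A project $e\sim\rho$ is a $b$-threat to it, and hence $(r/b)$-blocks it, with probability at most $\varepsilon$.*

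*Proof (Sketch).* The set of threats is determined by one utility threshold per agent, so such sets form a class of VC dimension at most $n$. See Appendix C. ∎

Case (a) gives the factor $2+\eta$ with the overlap of Corollary 1. Case (b) gives a polynomial-time learner whose factor and overlap are both $\lceil\log_2(4/\varepsilon)\rceil$. The sample size is nearly optimal, whatever the factor.

**Theorem 3.** *Let $n$ be even, $1\le r\le n/32$, $\alpha\ge1$, $\varepsilon\le1/4$ and $M\le n/(64\varepsilon)$. For every learner with exact feedback, there are a symmetric additively separable game and a distribution $\rho$ on which, with probability above $1/2$, the projects that $\alpha$-block its output have $\rho$-mass above $\varepsilon$.*

*Proof (Sketch).* The useful coalitions form a hidden perfect matching whose pairs are rarely sampled and hard to guess. See Appendix D. ∎

### 5.2 Bandit Feedback

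**Theorem 4.** *Consider an additively separable game with $k$ labels, not necessarily symmetric, under bandit feedback. Let $(r,b)$ be $\varepsilon$-good and $\gamma>0$. Suppose that (2) holds and*
$$M\ \ge\ \frac{32\,n^3k}{\varepsilon\gamma^2}\ln\frac{4nM}\delta .$$
*There is a learner that, for every $\rho$, with probability at least $1-\delta$ outputs an $r$-outcome $F$ of acceptable projects with*
$$\Pr_{e\sim\rho}\Big[\,r\,(v_i(e)-\gamma)>\tfrac rb\,u_i(F)\ \text{ for all }i\in C_e\Big]\le\varepsilon .$$
*In case (b) it runs in polynomial time.*

*Proof (Sketch).* Least squares predicts the utilities accurately on all but a few records, even if the preferences cannot be identified. We fit the remaining records using lower confidence bounds. See Appendix C. ∎

## 6 How Much Overlap Is Necessary

### 6.1 Stability against All Coalitions

Corollary 1 has no analogue with $\varepsilon=0$, already for the preferences of [9].

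**Theorem 5.** *For every $\alpha\ge1$ there is a constant $c_\alpha$ with the following property. For every $r\ge1$, some symmetric additively separable game with one label and at most $c_\alpha^{\,r}$ agents has no $r$-outcome in the $\alpha$-core.*

*Proof (Sketch).* We start from the standard set system with a large gap between fractional and integral packings. With many clones of each agent, a coalition can transfer utility among its members by slightly changing its proportions. The packing gap then yields a blocking coalition. See Appendix E. ∎

For these preferences logarithmic overlap is also sufficient, and it can be combined with Nash stability.

**Theorem 6.** *Let $\eta\in(0,\frac12]$ and $r\ge9\eta^{-2}\ln(4n)$. Every symmetric additively separable game has an $r$-outcome $F$ in the $\frac2{1-\eta}$-core, and integer workloads $r_i\in[(1-\eta)r,r]$ that $F$ respects, such that $F$ is Nash stable. That is, no agent $i$ gains by unilaterally replacing her memberships with any set of at most $r_i$ coalitions of $F$.*

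*Proof (Sketch).* We round a fractional outcome of maximum welfare. By symmetry, each of its coalitions pays every member at least half of her dual price, and would pay any outsider at most half of hers. See Appendix F. ∎

### 6.2 The Dependence on the Error

**Theorem 7.** *For every $\theta\in(0,\frac12]$ there is a constant $c_\theta$ with the following property in the single-use variant. For every $r\ge4/\theta$, some game with at most $\exp(r^{c_\theta})$ projects has a $\theta r$-threat to every $r$-outcome.*

*Proof (Sketch).* Projects are sets whose sizes lie on a bounded number of levels. The capacities force some level to be nearly unused, and that level contains a threat. See Appendix G. ∎

**Remark 1.** Take $\rho$ uniform in Theorem 7 and combine it with Theorem 1. For each fixed $\theta<1/2$, the overlap needed to bring the mass of $\theta r$-threats below $\varepsilon$ in the single-use variant lies between $(\log\frac1\varepsilon)^{\Omega(1)}$ and $O(\log\frac1\varepsilon)$. When projects may be repeated, our only lower bound is $\Omega(\log\log\frac1\varepsilon)$, from Theorem 5 with $\rho$ uniform.

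## 7 Conclusions and Future Work

Overlap that depends only on the desired accuracy makes every hedonic game approximately PAC stabilizable from an offline dataset. No structure on the preferences and no coverage assumption is needed under exact feedback.

Three questions remain open. Can the factor $2+\eta$ be lowered to $1+\eta$ with overlap independent of $n$? Can a factor independent of $\varepsilon$ be reached in polynomial time? What is the exact dependence of the overlap on $\varepsilon$ when projects may be repeated?

## Appendix A: Proof of Theorem 1

We use two published results about a random subset $X$ of a finite set whose elements are included independently.

**Harris's inequality [16].** If $A$ is an increasing event and $D$ is a decreasing event of positive probability, then $\Pr[A\mid D]\le\Pr[A]$.

**Self-bounding functions [6].** Let $Z=g(X)\ge0$. Suppose that, for all $X$ and $f$, we have $0\le g(X)-g(X\setminus\{f\})\le1$ and $\sum_f\big(g(X)-g(X\setminus\{f\})\big)\le g(X)$. Then, for $t>0$,
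$$\Pr[Z\ge\mathbb EZ+t]\le e^{-t^2/(2\mathbb EZ+2t/3)},\qquad \Pr[Z\le\mathbb EZ-t]\le e^{-t^2/(2\mathbb EZ)} .$$

The function $X\mapsto h_X(e)$ has the form $\max_i|X\cap A_i|$ for fixed sets $A_i\subseteq\Omega$. Removing an element lowers it by at most one, and can lower it only if the element lies in a fixed maximizing set $X\cap A_i$. Hence it is self-bounding.

**Existence of $x$.** The map
$$x\ \longmapsto\ \Big(\min\big\{1,\ \max\{0,\ x_f+r/2-\mathbb E\,h_X(f)\}\big\}\Big)_{f\in\Omega}$$
is a continuous self-map of $[0,1]^\Omega$. By Brouwer's theorem it has a fixed point. At a fixed point, $x_f>0$ forces $r/2-\mathbb E\,h_X(f)\ge0$, and $x_f<1$ forces $r/2-\mathbb E\,h_X(f)\le0$. This is (1).

**Feasibility.** Let $f$ be a least preferred project of agent $i$ in $F$. All her projects in $F$ lie in $X$ and are at least as good for her as $f$. Their number is therefore at most $h_X(f)\le r$.

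**Tail bounds.** Put $\sigma=(r-2b)/(2r)\in(0,\frac12)$, so that $b=r/2-\sigma r$. Put $p=e^{-3\sigma^2r/4}$, so that $\Delta(r,b)=(b+1)p$.

If $x_f>0$, then $\mathbb E\,h_X(f)\le r/2$. The upper tail bound with $t=\sigma r$ gives
$$\Pr[h_X(f)>r-b]\ \le\ \exp\Big(-\frac{\sigma^2r^2}{r+2\sigma r/3}\Big)\ \le\ p.\tag{3}$$
If $\mu=\mathbb E\,h_X(e)\ge r/2$, then $b\le(1-2\sigma)\mu$. The lower tail bound with $t=2\sigma\mu$ gives
$$\Pr[h_X(e)<b]\ \le\ e^{-2\sigma^2\mu}\ \le\ p.\tag{4}$$

Now fix an acceptable project $e$. Other projects are never threats.

**Case 1: $\mathbb E\,h_X(e)<r/2$.** By (1), every copy of $e$ is sampled with probability one. With $r$ copies this would give $h_X(e)\ge r$, so this case arises only in the single-use variant. There $e\in X$ always, and (3) shows that $e\in F$ with probability at least $1-p$.

**Case 2: $\mathbb E\,h_X(e)\ge r/2$.** Call $Q\subseteq\Omega$ a *witness* if $|Q|=b$ and $h_Q(e)=b$. List all witnesses as $Q_1,Q_2,\dots$ in a fixed order. By (4), $X$ contains a witness with probability at least $1-p$. Let $J$ be the index of the first witness contained in $X$, if there is one.

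Fix $j$ with $\Pr[J=j]>0$, and let $Y=X\setminus Q_j$. The event $\{J=j\}$ is the intersection of $\{Q_j\subseteq X\}$, which is independent of $Y$, with
$$D=\{\,Q_l\setminus Q_j\not\subseteq Y\ \text{ for all }l<j\,\},$$
which is a decreasing event in $Y$.

Let $f\in Q_j$. Then $x_f>0$, since $\Pr[J=j]>0$. Also $h_Y(f)\le h_X(f)\le h_Y(f)+b$. The event $\{h_Y(f)>r-b\}$ is increasing in $Y$, so Harris's inequality and (3) give
$$\Pr[f\notin F\mid J=j]\ \le\ \Pr[h_Y(f)>r-b\mid D]\ \le\ \Pr[h_Y(f)>r-b]\ \le\ p .$$
A union bound over the $b$ elements of $Q_j$ gives $\Pr[Q_j\not\subseteq F\mid J=j]\le bp$. If $Q_j\subseteq F$, then $h_F(e)\ge b$. Averaging over $j$,
$$\Pr[h_F(e)<b]\ \le\ p+bp\ =\ \Delta(r,b).\qquad∎$$

## Appendix B: Proof of Proposition 1

Say that $f$ *meets* $e$ if they have a common member, and that $f$ *covers* $e$ if some common member $i$ has $v_i(f)\ge v_i(e)$. Every project covers itself. Of any two projects that meet, at least one covers the other. Hence, in any nonempty list $U$,
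$$\sum_{f\in U}\big|\{e\in U: f\text{ covers }e\}\big|\ \ge\ \frac12\sum_{f\in U}\big|\{e\in U: f\text{ meets }e\}\big| .$$
So some $f$ covers at least half of the entries it meets. Select $f$, set aside all the entries it meets, and repeat on the rest. The selected projects have pairwise disjoint member sets and together cover at least half of $U$.

Start with the acceptable entries and run this procedure $r$ times, each time on the entries not yet covered. The union of the selections is an $r$-outcome. At most $2^{-r}M$ acceptable entries remain uncovered, and only those are $1$-threats. ∎

## Appendix C: Proofs of Theorems 2 and 4

Fix $\gamma\ge0$. For $\tau\in(\mathbb R\cup\{-\infty\})^n$, let
$$B_\gamma(\tau)=\{e:\ v_i(e)-\gamma\ge0\ \text{ and }\ v_i(e)-\gamma>\tau_i\ \text{ for all }i\in C_e\}.$$

As in [18], this class has VC dimension at most $n$. Suppose it shatters $S$. Then all projects in $S$ satisfy the first condition. For each $e\in S$, some $\tau$ excludes $e$ and no other element of $S$. So some member of $e$ likes $e$ strictly less than each of her other projects in $S$. Different projects yield different agents, so $|S|\le n$.

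We use the following bound [4]. For a class of VC dimension at most $n$ and $M$ as in (2), with probability at least $1-\delta/2$, every set in the class that contains at most $\varepsilon M/2$ of the $M$ samples has $\rho$-mass at most $\varepsilon$.

For an outcome $F$, let $\tau_i(F)$ be the $b$-th largest utility among agent $i$'s projects in $F$, or $-\infty$ if she has fewer than $b$.

**Proof of Theorem 2.** The $b$-threats to $F$ are exactly $B_0(\tau(F))$. After fitting, this set contains at most $\varepsilon M/4$ records, so the bound above applies. ∎

**Proof of Theorem 4.** Condition on the sampled projects. For each agent $i$, run least squares on the records containing $i$, with the unknowns $d^\ell_{i,j}$. The vector of fitted values is the image of her observations under an orthogonal projection $\Pi^i$ of rank at most $nk$, and $\Pi^i$ fixes her vector of true utilities.

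Her noise terms are independent across records. By Hoeffding's lemma, each is sub-Gaussian with variance proxy $n$. The error of her fitted value at record $m$ is therefore sub-Gaussian with variance proxy $n\sum_{m'}(\Pi^i_{mm'})^2=n\,\Pi^i_{mm}$.

Let $\lambda=\gamma^2/\big(8n\ln\frac{4nM}\delta\big)$. Call record $m$ *reliable* if $\Pi^i_{mm}\le\lambda$ for all its members $i$. Each $\Pi^i$ has trace at most $nk$, so at most $n^2k/\lambda\le\varepsilon M/4$ records are unreliable. By a union bound, with probability at least $1-\delta/2$, all fitted values at reliable records are within $\gamma/2$ of the truth. Assume this event.

Let $\tilde v_i$ be the fitted value minus $\gamma/2$, so that $v_i-\gamma\le\tilde v_i\le v_i$ on reliable records. The learner obtains $F$ by fitting the reliable records with the utilities $\tilde v$. All projects in $F$ are truly acceptable.

Let $e\in B_\gamma(\tau(F))$ be reliable, where $\tau(F)$ is computed from the true utilities. Then $\tilde v_i(e)\ge0$ and $\tilde v_i(e)>\tau_i(F)$ for all members $i$. Since $\tilde v\le v$, no member has $b$ projects $f\in F$ with $\tilde v_i(f)\ge\tilde v_i(e)$. So $e$ is a $b$-threat under $\tilde v$.

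It follows that $B_\gamma(\tau(F))$ contains at most $\varepsilon M/4+\varepsilon M/4$ records. Except with a further probability $\delta/2$, its $\rho$-mass is at most $\varepsilon$. Finally, every project outside this set has a member with $v_i(e)-\gamma<0$ or $v_i(e)-\gamma\le\tau_i(F)$. In both cases $u_i(F)\ge b\,(v_i(e)-\gamma)$. ∎

## Appendix D: Proof of Theorem 3

Use one label, and draw a uniformly random perfect matching of the agents. Set $d_{i,j}=1$ for matched pairs and $d_{i,j}=-1$ otherwise. Let $\rho$ return a uniformly random matched pair with probability $4\varepsilon$, and a fixed singleton otherwise. An agent gets positive utility only from her matched pair. So every matched pair missing from $F$ $\alpha$-blocks $F$.

The expected number of pairs seen in the dataset is at most $4\varepsilon M\le n/16$. With probability at least $3/4$, at most $n/4$ pairs are seen, which leaves $n'\ge n/2$ agents with unseen partners. Given the data, their matching is uniform.

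The output contains at most $rn'/2$ pairs of these agents, and each is matched with probability $1/(n'-1)$. The expected number of correct guesses is thus at most $r\le n/32$. With conditional probability at least $3/4$, it is below $n/8$.

Hence, with probability at least $9/16$, more than $n/8$ matched pairs are missing from $F$. Their $\rho$-mass exceeds $4\varepsilon\cdot\frac{n/8}{n/2}=\varepsilon$. By averaging, the same holds for some fixed matching. ∎

## Appendix E: Proof of Theorem 5

**Construction of the game.** Let $\kappa=\lceil56\alpha\rceil$, $K=\kappa r$ and $q=\kappa^2r$. There is a *manager type* for each $a\in[q]$, and a *worker type* for each of the $N=\binom qK$ subsets $t\subseteq[q]$ of size $K$. For a vector $\xi=((y_t)_t,(z_a)_a)$ indexed by types, let
$$\Phi(\xi)=\sum_az_a^2-q^2\sum_t\Big(y_t-\sum_{a\in t}z_a\Big)^2=\xi^\top W\xi,$$
where $W$ is a symmetric integer matrix. Let $\|W\|$ be the sum of the absolute values of its entries.

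Each type has $m=17rN\|W\|$ agents. Two distinct agents of types $s$ and $s'$ have mutual utility $W_{ss'}/m\in[-1,1]$. Since $N\le(\mathrm e\kappa)^{\kappa r}$ and $\|W\|\le q+q^2N(K+1)^2$, the number of agents is at most $c_\alpha^{\,r}$.

For a coalition $C$, let $\xi^C_s$ be the fraction of the agents of type $s$ that belong to $C$. A member of type $s$ receives
$$(W\xi^C)_s-W_{ss}/m.\tag{5}$$

**Every $r$-outcome has low welfare.** Let $F$ be an $r$-outcome, and let $\bar u_s$ be the average utility of type $s$. We have $\sum_{C\in F}\xi^C_s\le r$ for every $s$. By (5),
$$\sum_s\bar u_s\ \le\ \sum_{C\in F}\Phi(\xi^C)+\frac{r\|W\|}m\ \le\ \sum_{C\in F^+}\Phi(\xi^C)+1,$$
where $F^+$ consists of the coalitions in $F$ with $\Phi(\xi^C)>0$.

For $C\in F^+$ and every $t$, we have $q\,\big|y^C_t-\sum_{a\in t}z^C_a\big|\le\|z^C\|_2\le\sum_az^C_a$. Put $Z_a=\sum_{C\in F^+}z^C_a\le r$. Summing over $F^+$ gives
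$$\sum_{a\in t}Z_a\ \le\ r+\frac1q\sum_aZ_a\ \le\ 2r\qquad\text{for every }t.$$
So the $K$ largest values $Z_a$ sum to at most $2r$, and every other value is at most $2r/K$. Therefore
$$\sum_{C\in F^+}\Phi(\xi^C)\ \le\ \sum_a\min\{Z_a,Z_a^2\}\ \le\ 2r+q\,(2r/K)^2\ =\ 6r,$$
and $\sum_s\bar u_s\le7r$.

**A blocking coalition.** We may assume all $u_i(F)\ge0$, since otherwise a singleton blocks. Put $\beta_s=2\alpha\bar u_s/r$. Each worker type contains a fraction $1/\kappa$ of the elements of $[q]$. By averaging, some $a$ satisfies
$$\beta_a+\sum_{t\ni a}\beta_t\ \le\ 14\alpha/\kappa\ \le\ 1/4 .$$

Let $\zeta=1/(8N)$. Define $\xi$ by $z_a=\frac12$ and $y_t=\frac12-(\beta_t+\zeta)/q^2$ for $t\ni a$, with all other coordinates zero. All coordinates lie in $[0,\frac12]$. Since $W\xi=\frac12\nabla\Phi(\xi)$,
$$(W\xi)_t=\beta_t+\zeta\quad(t\ni a),\qquad\quad (W\xi)_a=\tfrac12-\sum_{t\ni a}(\beta_t+\zeta)\ \ge\ \beta_a+\tfrac18 .$$

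Form $C$ from the $\lfloor m\xi_s\rfloor$ agents of lowest utility in each type $s$. By Markov's inequality, a member $i$ of type $s$ has $u_i(F)\le2\bar u_s$. The rounding and the diagonal term in (5) together change her utility from $C$ by at most $2\|W\|/m<\zeta$. Hence
$$v_i(C)>\beta_s\ge\alpha\,u_i(F)/r,$$
and $C$ $\alpha$-blocks $F$. ∎

## Appendix F: Proof of Theorem 6

Let $w(e)=\sum_{i\in C_e}v_i(e)$. Let $x\ge0$ maximize $\sum_ex_ew(e)$ subject to $\sum_{e:\,i\in C_e}x_e\le1$ for all $i$, and let $\pi\ge0$ be an optimal dual solution. Then
$$w(e)\le\sum_{i\in C_e}\pi_i\quad\text{for all }e,\text{ with equality if }x_e>0.\tag{6}$$
Moreover, the constraint of every agent with $\pi_i>0$ is tight.

By symmetry, adding an agent to a coalition raises $w$ by twice the utility she then receives. Let $e=(\ell,C)$ have $x_e>0$. Applying (6) to $C\setminus\{i\}$ and $C\cup\{i\}$, with $w=0$ for the empty coalition, gives
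$$v_i(\ell,C)\ge\pi_i/2\quad(i\in C),\qquad\quad v_i(\ell,C\cup\{i\})\le\pi_i/2\quad(i\notin C).\tag{7}$$

Round the numbers $(1-\eta/2)\,r\,x_e$ up or down, independently and without bias, to obtain the multiplicities of $F$. By Bernstein's inequality, an agent's number of projects deviates from its mean by more than $\eta r/2$ with probability at most $2e^{-\eta^2r/9}\le1/(2n)$. Fix a rounding where this happens to no agent. Then $F$ is an $r$-outcome, and every agent with $\pi_i>0$ has at least $(1-\eta)r$ projects.

By (7), $u_i(F)\ge(1-\eta)\,r\,\pi_i/2$ for all $i$. A project that $\frac2{1-\eta}$-blocks $F$ would have $v_i(e)>\pi_i$ for all its members, contradicting (6).

Let $r_i$ be the larger of $\lceil(1-\eta)r\rceil$ and the number of agent $i$'s projects. Her utility is additive over the coalitions she joins. If $\pi_i>0$, she is in exactly $r_i$ coalitions, and by (7) these are her $r_i$ best options and all have positive value. If $\pi_i=0$, her own coalitions have nonnegative value and all others have nonpositive value. In neither case can she gain. ∎

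## Appendix G: Proof of Theorem 7

**Construction of the game.** Let
$$d=\lfloor\theta r/2\rfloor\ge\theta r/4,\qquad g=\lfloor2r^2/d^2\rfloor+1,\qquad L=\lfloor3gr/d\rfloor+1 .$$
Both $g$ and $L$ are bounded in terms of $\theta$. Let $s_l=(3gr+1)^l$, and let $U$ be a set of size $s_{L+1}$. For $l\in[L]$, the projects of *level* $l$ are the subsets of $U$ of size $s_l$. There are at most $2^{|U|}\le\exp(r^{c_\theta})$ projects.

Say that $e$ *beats* $f$ if $f\subsetneq e$, or if $|f|>|e|$ and $e\not\subseteq f$. A sequence of distinct projects is *admissible* if each term beats fewer than $d$ earlier terms.

Create one agent for each nonempty admissible sequence. She is a member of exactly its terms, with positive and strictly decreasing utilities along the sequence. Thus an $r$-outcome $F$ contains no admissible sequence of more than $r$ terms.

**Claim: $|F|\le3gr$.** Peel $F$ into layers as follows. Put $F_1=F$. Let $P_j$ consist of the projects in $F_j$ that strictly contain fewer than $d$ projects of $F_j$, and put $F_{j+1}=F_j\setminus P_j$. Each $P_j$ is nonempty as long as $F_j$ is. Listing $P_j$ by increasing size gives an admissible sequence, so $|P_j|\le r$.

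If $e\in P_j$, then every project of $F_j$ contained in $e$ also lies in $P_j$. So, for $j\ge2$:

> $(\ast)$ Every $e\in P_j$ strictly contains at least $d$ projects of $P_{j-1}\cup P_j$, at least one of which lies in $P_{j-1}$.

Take $e\in P_j$ with $j\ge4$, and choose exactly $d$ projects as in $(\ast)$. By $(\ast)$, each of them contains a project of $P_{j-2}$, and hence strictly contains at least $d$ projects of $P_{j-3}\cup P_{j-2}$. That union has at most $2r$ elements. So some $e'\in P_{j-3}\cup P_{j-2}$ is strictly contained in at least $d^2/(2r)$ of the chosen projects. Call these projects a *block*. They all lie strictly between $e'$ and $e$.

Suppose $|F|>3gr$. Then $P_{3g+1}$ is nonempty. Start from one of its projects and repeat the step above $g$ times, each time continuing from $e'$. This gives $g$ blocks, each of size between $d^2/(2r)$ and $d$, such that every project in a block strictly contains every project in all later blocks.

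List the blocks in this order. A term beats no term of an earlier block, and at most $d-1$ terms of its own block. So the sequence is admissible, and it has at least $gd^2/(2r)>r$ terms. This contradiction proves the claim.

**A threat.** Since $|F|\le3gr<Ld$, some level $l$ contains fewer than $d$ projects of $F$. The projects of $F$ on lower levels cover fewer than $s_l$ points of $U$. Also, $3gr\,s_L<|U|$, so some point of $U$ lies in no project of $F$.

Let $e$ be a project of level $l$ that contains this point and all lower-level projects of $F$. Then $e\notin F$, and $e$ beats every project of $F$ outside level $l$. By admissibility, each member of $e$ ranks fewer than $d$ of those projects above $e$. Fewer than $d$ further projects of $F$ lie on level $l$. Hence $h_F(e)\le2d-2<\theta r$. ∎
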